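\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{On Idle-Time Thresholds for Adaptive Multiserver Jobs\\ with Concave Speed-Up and Compatibility Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study loss systems in which a job can run on up to $d$ servers with a concave speed-up, but may use only the servers adjacent to its type in a bipartite compatibility graph. Arrivals are Poisson, job sizes are exponential with unit mean, and all types share one speed-up function. We analyze a local scheme: a job ranks its idle compatible servers by how long they have been idle, and takes the $l$-th one if it has been idle for at least $(l-1)\delta$. For strictly sublinear speed-ups, the scheme uses no information about the graph, the arrival rates or the speed-up beyond $d$ and the step $\delta$. For speed-ups with an initial linear part we use a variant that knows the length of that part.

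We prove that, on every graph, the blocking probability and the excess mean response time of the scheme are $O(\delta+\gamma/\delta)$ relative to any lossless fluid allocation in which no server carries more than $\gamma$ times the offered load of any type. The constants depend only on the speed-up function. Hence, with a suitable step, the scheme asymptotically matches every online policy with vanishing blocking in two settings. In the first, the graph is arbitrary and the competing policy leaves a vanishing number of servers idle per unit of arrival rate. In the second, the load and the policy are arbitrary, and for some $k\to\infty$ all types have rate at least $k$, or servers come in identical groups of at least $k$, or the graph is regular of degree $k$ with equal rates. On regular graphs the error is $O(k^{-1/2})$ even against policies with access to all servers, and this order is best possible for strictly sublinear speed-ups. For linear speed-up in heavy traffic, greedy allocation of the longest idle servers has vanishing blocking on every graph sequence on which some policy does, whereas greedy allocation of random idle servers can lose half of the jobs.
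\end{abstract}

\section{Introduction}

Consider $n$ servers that store a collection of files. A request for a file can be served only by servers that hold the file, and it is lost if it cannot start at once. A request may be split over as many as $d$ servers. Using $i$ servers makes it $s_i$ times faster, where $s_i$ is concave in $i$. Extra servers therefore shorten a job, but they may increase the total server time it consumes. We ask how many servers each job should take, and which ones, so that almost no job is lost and the mean response time is as small as possible.

Ghanbarian, Mukhopadhyay, Guillemin and Mazumdar~\cite{source} studied such \emph{adaptive multiserver jobs} when the speed-up is linear and each job sees all servers or a uniform sample of them. They close with two open directions: concave speed-ups, and compatibility restrictions between jobs and servers. They later treated the first direction for jobs with access to all servers~\cite{moldable}. There the optimum is described by a single distribution of the number of servers per job, which is computed from the arrival rate.

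When both features are present, the optimum depends on the whole graph. A type whose servers are heavily contested should use few servers per job, and a type with spare capacity should use many. Whether capacity is spare depends on the types that share it, on their alternatives, and so on. An arriving job sees none of this. The usual tools are also missing. The servers are not exchangeable, and, as noted in~\cite{source}, state-dependent service times obstruct monotone couplings.

We show that one number per server carries enough information, namely the time for which the server has been idle. A long idle time acts as a low price, and a job buys servers, cheapest first, along a fixed demand curve.

\subsection{Contributions}

All results assume Poisson arrivals, exponential job sizes with a common mean, and a concave speed-up common to all types. Asymptotic statements keep $d$ and the speed-up fixed.

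\begin{itemize}
\item We introduce the \emph{staircase scheme}, which has a single step parameter $\delta$. On every finite graph we compare it with every fluid allocation, which we call a \emph{plan}. Against a plan without blocking, the loss in both blocking probability and mean response time is $O(\delta+\gamma/\delta)$ (Theorem~\ref{thm:main}). Here $\gamma$ measures how much the plan relies on individual servers. The constants are explicit and do not depend on $n$, the graph or the arrival rates.

\item We deduce guarantees against online policies that know the graph, the rates and the full state (Theorem~\ref{thm:policies}). On any graph, the error against a policy that leaves $\varepsilon$ servers idle per unit of arrival rate is $O(\sqrt\varepsilon)$, plus a constant times that policy's blocking probability. For popular types, replicated servers or balanced graphs, no condition on idleness or load is needed. On balanced graphs of minimum degree $k$, the scheme is within $O(k^{-1/2})$ of the fully flexible system in the same sense. For strictly sublinear speed-ups no policy can guarantee a better order (Proposition~\ref{prop:lower}).

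\item For linear speed-up and load tending to one, we characterize the graph sequences on which blocking can vanish. The greedy scheme of~\cite{source} achieves this on all of them if it prefers the longest idle servers (Theorem~\ref{thm:heavy}). With a uniformly random choice it can lose half of the jobs (Proposition~\ref{prop:random}).
\end{itemize}

The proof rests on two observations. First, the fate of the servers that are idle now does not depend on later departures. We may therefore look into the future and still treat departures as memoryless. Second, recently released servers go to jobs that take few servers, and these jobs hold their servers the longest. The state dependence of the service times thus contributes an error of the favourable sign.

\subsection{Related Work}

The closest works are~\cite{source,moldable}. Our plans extend the linear program of~\cite{moldable} to graphs. Malleable jobs, whose allocation can change during service, are studied in~\cite{berg,li}, also without compatibility constraints.

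Work on compatibility graphs has concentrated on single-server jobs with queues. Asymptotic optimality, or agreement with the fully flexible system, is proved under expansion-type conditions in~\cite{topologies,weng,strict}. Rutten and Mukherjee~\cite{spatial} remove expansion for power-of-$d$ routing on nearly regular graphs at loads bounded away from one. Goldsztajn, Borst and van Leeuwaarden~\cite{skewed} show that skewed neighbourhoods can saturate servers, and Proposition~\ref{prop:random} is an effect of a similar kind. These models involve no choice of the degree of parallelism.

For single-server jobs, assignment to the longest idle server has a product-form stationary law, due to Adan and Weiss~\cite{adanweiss}; see also Comte~\cite{comte}. We know of no such formula for multiserver jobs and use none. That older items are unaffected by younger ones is a basic feature of first-come-first-served matching~\cite{fcfs}. State variables serve as prices in backpressure policies that do not know the arrival rates, such as~\cite{kanoria}. The bound of a flow by an arrival rate times an availability probability, used in Lemma~\ref{lem:plan}, is standard in stationary matching~\cite{aouad,kessel}.

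\subsection{General Notation and Organization}

We write $[m]=\{1,\dots,m\}$ and $x^+=\max(x,0)$. In statements about a time horizon $H$, the terms $O(1)$ and $O(1/H)$ refer to $H\to\infty$ in a fixed system.

Section~\ref{sec:model} defines the model, the schemes and the plans. Section~\ref{sec:compare} proves the comparison inequality behind all the upper bounds. Sections~\ref{sec:concave} and~\ref{sec:linear} apply it to concave and linear speed-ups, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}

There are $n$ servers and finitely many job types. Jobs of type $f$ arrive as a Poisson process of rate $\lambda_f>0$ and may use the servers in a nonempty set $N(f)\subseteq[n]$. Put $\Lambda=\sum_f\lambda_f$. Job sizes are exponential with unit mean, and all sizes and arrival processes are independent. The sampling model of~\cite{source} is the case with one type for each $k$-subset of $[n]$ and equal rates.

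An arriving job is either blocked or given $i\in[d]$ idle servers of $N(f)$. It holds them for an exponential time of rate $s_i$ and then releases them together. We assume that $s_0=0$, $s_1=1$, and that the increments $s_i-s_{i-1}$ are nonnegative and nonincreasing. A job on $i$ servers consumes on average $w_i=i/s_i$ units of server time, and we set $w_0=0$. Concavity gives
\begin{equation}\label{eq:mono}
1\le s_1\le\dots\le s_d\le d,\qquad w_0\le w_1\le\dots\le w_d .
\end{equation}
Two constants of the speed-up appear in our bounds:
\[
r=\max\{i\in[d]:s_i=i\},\qquad
p=\frac{s_{r+1}-r}{r\,(r+1-s_{r+1})}\ \text{ if } r<d,\qquad p=0\ \text{ if } r=d .
\]
The speed-up is \emph{strictly sublinear} if $r=1$, as under Amdahl's law, and \emph{linear} if $r=d$.

A \emph{policy} makes the decision at each arrival. It may use the graph, the rates, the past and independent randomness, but not future arrivals or the sizes of unfinished jobs. Let $A_i(H)$ be the expected number of arrivals in $(0,H]$ that receive $i$ servers, divided by $\Lambda H$. A \emph{profile} of the policy is any limit point $A=(A_0,\dots,A_d)$ of $A(H)$ as $H\to\infty$, from any initial state. Its blocking probability and its mean response time of accepted jobs are
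\[
P_b(A)=A_0,\qquad D(A)=\frac{1}{1-A_0}\sum_{i\in[d]}\frac{A_i}{s_i},
\]
with $D(A)=0$ if $A_0=1$. For an ergodic policy these are the steady-state values. Our bounds hold for every profile, so we never need ergodicity.

The \emph{age} of an idle server is the time since its last release. Servers that are idle at time $0$ have arbitrary initial ages.

\medskip
\noindent{\bf Threshold Schemes}: Fix $0=\theta_1\le\dots\le\theta_d<\theta_{d+1}=\infty$. An arriving job of type $f$ ranks the idle servers of $N(f)$ by decreasing age, with ties broken by index. It takes the server of rank $l\le d$ if and only if that server has age at least $\theta_l$. The servers taken form an initial segment of the ranking. When $\theta_1=\dots=\theta_d=0$ we call this the \emph{longest-idle greedy scheme}.

\medskip
\noindent{\bf Staircase Scheme}: Fix $\delta\in(0,1]$ and use the thresholds $\theta_l=(l-r)^+\delta$. For $r=1$ this is the whole definition. For $r>1$ there is one more rule. A job that selects between $1$ and $r-1$ servers is blocked, and those servers are \emph{paused} for a common exponential time of rate $r$. The scheme treats them as busy during the pause and as released at its end.

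\subsection{Comparison with Fluid Plans}

A \emph{plan} consists of numbers $y_{fi}\ge0$ for $0\le i\le d$ and $x_{fv}\ge0$ for $v\in[n]$, with $x_{fv}=0$ for $v\notin N(f)$, such that for all $f$ and $v$
\begin{equation}\label{eq:plan}
\sum_{i=0}^d y_{fi}=\lambda_f,\qquad
\sum_v x_{fv}=\sum_{i=0}^d w_i\,y_{fi},\qquad
\sum_f x_{fv}\le1 .
\end{equation}
Here $y_{fi}$ is the rate of type-$f$ jobs that get $i$ servers, and $x_{fv}$ is the fraction of time that server $v$ gives to type $f$. The \emph{profile} of the plan is $B_i=\sum_f y_{fi}/\Lambda$. Its \emph{granularity} is
\begin{equation}\label{eq:gamma}
\gamma=\min_{z\ge0}\Big\{z+\frac1\Lambda\sum_v(\alpha_v-z)^+\Big\},
\qquad\text{where }\ \alpha_v=\max_f\frac{x_{fv}}{\lambda_f}.
\end{equation}
In particular $\gamma\le\max_v\alpha_v$ and $\gamma\le\sum_v\alpha_v/\Lambda$.

Every policy gives rise to a plan, and the granularity of this plan is small if the policy keeps the servers busy.

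\begin{lem}\label{lem:plan}
Let $B$ be a profile of a policy and put $\varepsilon(B)=n/\Lambda-\sum_i w_iB_i$. Then $\Lambda\varepsilon(B)$ is the corresponding long-run mean number of idle servers, and $B$ is the profile of a plan with granularity at most $\varepsilon(B)$.
\end{lem}

\begin{proof}
For a horizon $H$, let $Hy_{fi}$ be the expected number of type-$f$ arrivals in $(0,H]$ that get $i$ servers. Give a job on $i$ servers the weight $1/s_i$, and let $Hx_{fv}$ be the expected total weight of the type-$f$ arrivals in $(0,H]$ that use $v$. Let $H\iota_v$ be the expected idle time of $v$ in $[0,H]$. The numbers $y_{fi},x_{fv},\iota_v$ are bounded, so we may pass to their limits along a subsequence of the horizons that define $B$. The first two constraints in~\eqref{eq:plan} hold by construction.

By the compensation formula (Appendix~\ref{app}), the expected busy time of $v$ equals the expected total weight of the jobs that leave $v$ in $(0,H]$. These differ from the jobs that start on $v$ in $(0,H]$ by at most two jobs. Hence $\sum_fx_{fv}=1-\iota_v$ in the limit, and summing over $v$ gives $\sum_v\iota_v=\Lambda\varepsilon(B)$. A job can use $v$ only if it finds $v$ idle, and weights are at most $1$. So $x_{fv}\le\lambda_f\iota_v$, which means $\alpha_v\le\iota_v$. Take $z=0$ in~\eqref{eq:gamma}.
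\end{proof}

\section{Threshold Schemes on an Arbitrary Graph}\label{sec:compare}

In this section we consider a threshold scheme without pauses, and we assume only~\eqref{eq:mono} about the rates $s_i$. We fix a plan $(x,y)$ with profile $B$ and granularity $\gamma$. We compare the scheme with the plan through the truncated mean server time per job,
\[
\Phi_j(A)=\sum_{i=0}^dA_i\min(w_i,w_j).
\]

Fix $j\in[d]$ and a finite $h$ with $0<h\le\theta_{j+1}-\theta_j$. Put $b=\theta_j+h$ and let $H>b$. For a \emph{level} $a\in(\theta_j,b)$, define
\[
I_f(t,a)=\#\{v\in N(f):v\text{ is idle at time }t\text{ with age}>a\},\qquad
Z_f(t)=\ind\{I_f(t,a)<j\}.
\]
A job of type $f$ is \emph{tight} if $Z_f=1$ in the state that it finds. One may think of $Z_f$ as a dual price for type $f$.

Let $\mathcal G_t$ be generated by the history up to time $t$ together with the arrival times and types on all of $[0,\infty)$. Job sizes are independent of the arrivals. So in this larger filtration a job on $i$ servers still departs with intensity $s_i$.

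\begin{lem}\label{lem:structure}
\begin{enumerate}[(i)]
\item A tight job takes at most $j$ servers. Any other job takes at least $j$ servers, all of age greater than $a$.
\item The process $u\mapsto I_f(u+a,a)$, $u>0$, is $(\mathcal G_u)$-predictable.
\end{enumerate}
\end{lem}

\begin{proof}
(i) A job that takes more than $j$ servers finds $j+1$ servers of age at least $\theta_{j+1}>a$, so it is not tight. If a job is not tight, its first $j$ servers have age greater than $a>\theta_j$ and are taken. Any further server that it takes has age at least $\theta_{j+1}>a$.

(ii) Call a server \emph{old} if it was idle just before time $u$ and has not been taken since. Then $I_f(u+a,a)$ is the number of old servers in $N(f)$ at time $u+a$. In every ranking the old servers precede all other idle servers. So the rank of an old server depends only on the old servers, and whether it is taken depends only on its rank and age. By induction over the arrivals in $[u,u+a]$, the number $I_f(u+a,a)$ is a measurable function of $u$, the state just before $u$, and the arrival processes. The state just before $u$ is predictable, and the arrival processes are $\mathcal G_0$-measurable.
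\end{proof}

Let $\mathcal R_v$ be the set of times in $(0,H-a]$ at which server $v$ is released. For $u\in\mathcal R_v$, let $m(u)$ be the number of servers of the departing job, and let $\sigma_v(u)\le\infty$ be the length of the idle period of $v$ that begins at $u$. Define
\begin{align*}
K_v&=\E\sum_{u\in\mathcal R_v}\frac{\ind\{\sigma_v(u)\le a\}}{s_{m(u)}},&
T_f&=\E\int_0^HZ_f(t)\,dt,&
U&=\sum_f\lambda_f\int_0^H\Prob\big(1\le I_f(t,a)<j\big)\,dt .
\end{align*}
Let $W$ be the expected sum of $w_i$ over the tight jobs arriving in $(0,H]$, where $i$ is the number of servers that the job takes. These four quantities depend on $a$. A bar denotes the average over $a\in(\theta_j,b)$.

The next lemma deals with the state dependence of the service times.

\begin{lem}\label{lem:work}
For every level $a$ we have $W\ge\sum_vK_v+U/d-n$.
\end{lem}

\begin{proof}
For every $v$ and $u\in\mathcal R_v$,
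\[
\frac{\ind\{\sigma_v(u)\le a\}}{s_{m(u)}}
\le\frac{\ind\{\sigma_v(u)\le a\}}{s_j}+\Big(\frac1{s_{m(u)}}-\frac1{s_j}\Big)^+ .
\]
Charge the first term on the right to the job that next takes $v$, and the second term to the job that departs at $u$. The jobs present at time $0$ are charged at most $n$ in total. Every other charged job arrives in $(0,H]$.

By Lemma~\ref{lem:structure}(i), a job that is not tight receives no charge of either kind. A tight job on $i\ge1$ servers has $i\le j$, so it is charged at most
\[
\frac{i}{s_j}+i\Big(\frac1{s_i}-\frac1{s_j}\Big)=w_i .
\]
If it also finds $I_f\ge1$, then its first server has age greater than $a$, and the charge is at most $w_i-1/s_j\le w_i-1/d$. The expected number of such jobs is $U$. Taking expectations proves the lemma.
\end{proof}

We next show that a server is taken quickly whenever a type compatible with it is tight, up to an error that can be counted. Say that idle servers belong to the same \emph{batch} if their current idle periods began with the same departure. A server that has been idle since time $0$ is a batch by itself. A server $v\in N(f)$ is \emph{exposed to $f$} at time $t$ if $v$ is idle and a type-$f$ job arriving in the current state would take at least one server of the batch of $v$.

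Let $E_{fv}$ be the expected time in $[0,H]$ during which $v$ is exposed to $f$, with $E_{fv}=0$ if $v\notin N(f)$. Let $R_v$ be the expected number of jobs that start on $v$ in $(0,H]$. Neither depends on $a$.

\begin{lem}\label{lem:edge}
For every $v\in N(f)$,
\[
\overline T_f\le\overline K_v+bR_v+\Big(1+\frac1h\Big)E_{fv}+b .
\]
\end{lem}

\begin{proof}
Shift time by $a$ and split according to the state of $v$:
\begin{equation}\label{eq:split}
T_f\le b+\E\int_0^{H-a}Z_f(u+a)\ind\{v\text{ idle at }u\}\,du
+\E\int_0^{H-a}Z_f(u+a)\ind\{v\text{ busy at }u\}\,du .
\end{equation}

Consider the first integral. The times $u$ for which a job starts on $v$ during $(u,u+a]$ have expected measure at most $bR_v$. For almost every other $u$ at which the integrand is $1$, server $v$ is idle at time $u+a$ with age greater than $a$. It is then one of the fewer than $j$ servers counted by $I_f(u+a,a)$. So its rank is below $j$ and its age exceeds $\theta_j$, and it is exposed to $f$ at time $u+a$. The first expectation in~\eqref{eq:split} is therefore at most $bR_v+E_{fv}$.

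By Lemma~\ref{lem:structure}(ii), we may apply the compensation formula in the filtration $(\mathcal G_u)$ to the releases of $v$. It shows that the second expectation in~\eqref{eq:split} equals
\[
\E\sum_{u\in\mathcal R_v}\frac{Z_f(u+a)}{s_{m(u)}} .
\]
Let $u\in\mathcal R_v$ satisfy $Z_f(u+a)=1$ and $\sigma_v(u)>a$. At time $u+a$, consider the first member of the batch of $v$ in the ranking of $N(f)$. Almost surely no two departures coincide, so all servers ahead of it were released before $u$ and are counted by $I_f(u+a,a)$. Its rank is thus at most $j$, and its age is $a>\theta_j$. Hence $v$ is exposed to $f$ at time $u+a$. Since $s_{m(u)}\ge1$, every $u\in\mathcal R_v$ satisfies
\[
\frac{Z_f(u+a)}{s_{m(u)}}\le\frac{\ind\{\sigma_v(u)\le a\}}{s_{m(u)}}
+\ind\{a<\sigma_v(u),\ u+a\le H,\ v\text{ exposed to }f\text{ at }u+a\}.
\]
The integral of the last indicator over $a$ is at most the time in $[0,H]$ for which $v$ is exposed to $f$ during the idle period that begins at $u$. Distinct idle periods of $v$ are disjoint. So the second expectation in~\eqref{eq:split}, averaged over $a$, is at most $\overline K_v+E_{fv}/h$.
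\end{proof}

\begin{lem}\label{lem:exposure}
We have $\sum_vR_v\le d\Lambda H$ and $\sum_{f,v}x_{fv}E_{fv}\le d^2\gamma\Lambda H+O(1)$.
\end{lem}

\begin{proof}
The first bound holds because a job takes at most $d$ servers. Also $R_v\le dH+1$, because $v$ is released at rate at most $d$ and a release separates any two starts.

Apply the compensation formula to the arrivals, in the natural filtration. It shows that $\sum_f\lambda_fE_{fv}$ is the expected number of arrivals in $(0,H]$ that find $v$ exposed to their type. Each such arrival removes a server from the batch of $v$. A batch has at most $d$ members and never gains one, so at most $d$ such arrivals occur per idle period of $v$. Thus $\sum_f\lambda_fE_{fv}\le d(R_v+1)$. With $z$ the minimizer in~\eqref{eq:gamma},
\[
\sum_{f,v}x_{fv}E_{fv}\le d\sum_v\alpha_vR_v+O(1)
\le d\Big(z\,d\Lambda H+dH\sum_v(\alpha_v-z)^+\Big)+O(1)=d^2\gamma\Lambda H+O(1).\qedhere
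\]
\end{proof}

Together these lemmas give the comparison inequality.

\begin{cor}\label{cor:compare}
For every $j\in[d]$ and every finite $h$ with $0<h\le\theta_{j+1}-\theta_j$,
\[
\Phi_j(A(H))\ge\Phi_j(B)+\frac{\overline U}{d\Lambda H}-d(\theta_j+h)-d^2\gamma\Big(1+\frac1h\Big)-O(1/H).
\]
\end{cor}

\begin{proof}
By Lemma~\ref{lem:structure}(i) and~\eqref{eq:mono}, $\min(w_i,w_j)$ equals $w_i$ for a tight job and $w_j$ for any other job. This holds at every level $a$, so
\[
\Lambda H\,\Phi_j(A(H))=\overline W+w_j\sum_f\lambda_f(H-\overline T_f).
\]
Write $x_f=\sum_vx_{fv}$. Use Lemma~\ref{lem:work} and $\sum_fx_{fv}\le1$, and then Lemmas~\ref{lem:edge} and~\ref{lem:exposure}:
\[
\overline W-\frac{\overline U}{d}\ge\sum_{f,v}x_{fv}\overline K_v-n
\ge\sum_fx_f\overline T_f-\Lambda H\Big(db+d^2\gamma\Big(1+\frac1h\Big)\Big)-O(1).
\]
Finally, $0\le\overline T_f\le H$ and~\eqref{eq:plan} give
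\[
x_f\overline T_f+w_j\lambda_f(H-\overline T_f)\ge H\min(x_f,w_j\lambda_f)\ge H\sum_iy_{fi}\min(w_i,w_j).
\]
Sum over $f$ and divide by $\Lambda H$.
\end{proof}

\section{Concave Speed-Up}\label{sec:concave}

For the staircase thresholds, Corollary~\ref{cor:compare} controls $\Phi_r,\dots,\Phi_d$ simultaneously. The first of these governs blocking. The next lemma shows that the response time is a constant minus a nonnegative combination of the others. This is why the thresholds need not depend on the values $s_{r+1},\dots,s_d$.

\begin{lem}\label{lem:convex}
There are $\kappa_{r+1},\dots,\kappa_d\ge0$ with sum $p$ such that
\[
\varphi(w)=\frac1r+p-\sum_{j=r+1}^d\kappa_j\min(w,w_j)
\]
satisfies $\varphi(w_i)=1/s_i$ for $r\le i\le d$, and $\varphi(w)\ge1/r$ for $0\le w\le1$.
\end{lem}

\begin{proof}
The case $r=d$ is trivial, so let $r<d$. Put $g_j=s_j-s_{j-1}$ and $\beta_j=js_{j-1}-(j-1)s_j$. Then $\beta_{r+1}=r(r+1-s_{r+1})>0$ and $\beta_{j+1}-\beta_j=j(g_j-g_{j+1})\ge0$. Hence the ratios
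\[
p_j=\frac{1/s_{j-1}-1/s_j}{w_j-w_{j-1}}=\frac{g_j}{\beta_j},\qquad r<j\le d,
\]
are nonnegative and nonincreasing, and $p_{r+1}=p$. Set $p_{d+1}=0$ and $\kappa_j=p_j-p_{j+1}$. The function $\varphi$ is then nonincreasing, equals $1/r$ at $w_r=1$, and has slope $-p_j$ on $[w_{j-1},w_j]$. Both claims follow.
\end{proof}

\begin{thm}\label{thm:main}
Consider any compatibility graph, any arrival rates and any concave speed-up. Let $B$ be the profile of a plan with granularity at most $\gamma$, let $\delta\in(0,1]$, and put
\[
\eta=d^2\Big(\delta+\frac{2\gamma}{\delta}\Big).
\]
Then every profile $A$ of the staircase scheme with step $\delta$ satisfies
\begin{equation}\label{eq:main}
P_b(A)\le r\big(P_b(B)+\eta\big),\qquad
D(A)\le D(B)+(1+p)P_b(B)+p\,\eta .
\end{equation}
\end{thm}

\begin{proof}
Since $w_1=\dots=w_r$, moving the mass $y_{fi}$ with $1\le i<r$ to $y_{fr}$ gives another plan. It has the same $x$ and $B_0$, and $D(B)$ does not increase. So we may assume that $y_{fi}=0$ for $1\le i<r$.

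Regard a pause of $i$ servers as a job on $i$ servers with departure rate $r$. The system then follows a threshold scheme without pauses for the rates $\tilde s_i=\max(s_i,r)$, $i\in[d]$. These rates satisfy~\eqref{eq:mono}, with $\tilde w_i=i/r$ for $i<r$ and $\tilde w_i=w_i$ for $i\ge r$. Our plan is also a plan for them. Let $\tilde A$ be a profile of this system along a subsequence of the horizons that define $A$. Then $A_0=\sum_{i<r}\tilde A_i$, and $A_i=\tilde A_i$ for $i\ge r$.

For $r\le j\le d$ we apply Corollary~\ref{cor:compare} with $h=\delta$. Since $\theta_j+\delta\le d\delta$ and $1+1/\delta\le2/\delta$,
\begin{equation}\label{eq:major}
\sum_i\tilde A_i\min(\tilde w_i,w_j)\ge\sum_iB_i\min(w_i,w_j)-\eta .
\end{equation}
For $j=r$, the left side is at most $1-A_0/r$ and the right side equals $1-B_0-\eta$. This proves the first bound.

Now multiply~\eqref{eq:major} by $\kappa_j$ and sum over $j>r$. By Lemma~\ref{lem:convex},
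\[
\sum_i\tilde A_i\varphi(\tilde w_i)\le\sum_iB_i\varphi(w_i)+p\eta
=(1-B_0)D(B)+\Big(\frac1r+p\Big)B_0+p\eta .
\]
The left side is at least $(1-A_0)D(A)+A_0/r$. Every accepted job has at least $r$ servers, so $D(A)\le1/r$. The left side is therefore at least $D(A)$, which proves the second bound.
\end{proof}

The scheme does not know the plan, so~\eqref{eq:main} holds for all plans at once. We now choose plans that come from competing policies. Call the system \emph{balanced} if
\[
\sum_{f:\,v\in N(f)}\frac{\lambda_f}{|N(f)|}=\frac\Lambda n\qquad\text{for every server }v .
\]
Every biregular graph with equal arrival rates is balanced, whether or not it is an expander or even connected.

\begin{thm}\label{thm:policies}
Let $B$ be a profile of any policy.
\begin{enumerate}[(i)]
\item On any graph, if $\varepsilon(B)\le\varepsilon$ with $\varepsilon\in(0,1]$, then the staircase scheme with $\delta=\sqrt\varepsilon$ satisfies~\eqref{eq:main} with $\eta=3d^2\sqrt\varepsilon$.
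\item Let $k\ge1$, and suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $\lambda_f\ge k$ for every type $f$;
\item the servers are partitioned into groups of size at least $k$, and every $N(f)$ is a union of groups;
\item the system is balanced and $|N(f)|\ge k$ for every type $f$.
\end{enumerate}
Then, at any load, the staircase scheme with $\delta=1/\sqrt k$ satisfies~\eqref{eq:main} with $\eta=3d^3/\sqrt k$. In case (c), $B$ may even be a profile of a policy for which every job has access to all $n$ servers.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:plan} and Theorem~\ref{thm:main}.

For (ii) it suffices to find a plan with profile $B$ and $x_{fv}\le d\lambda_f/k$ for all $f,v$. Indeed, then $\gamma\le d/k$ and $d^2(\delta+2\gamma/\delta)\le3d^3/\sqrt k$. Start from the plan given by Lemma~\ref{lem:plan}.

In case (a), $x_{fv}\le1\le\lambda_f/k$.

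In case (b), replace $x_{fv}$ by its average over the group of $v$. This preserves~\eqref{eq:plan}, and the new value is at most $\sum_{v'}x_{fv'}/k\le w_d\lambda_f/k\le d\lambda_f/k$.

In case (c), put $\omega=\sum_iw_iB_i\le d$. Lemma~\ref{lem:plan}, applied to the graph on which the policy runs, gives $\omega\Lambda\le n$. Take $y_{fi}=\lambda_fB_i$, and $x_{fv}=\omega\lambda_f/|N(f)|$ for $v\in N(f)$. Every server then has load $\omega\Lambda/n\le1$, so this is a plan of the required kind.
\end{proof}

Consider a sequence of systems with a fixed speed-up, and policies whose blocking probability vanishes. If $\varepsilon\to0$ in (i), or $k\to\infty$ in (ii), then the staircase scheme also has vanishing blocking. Its mean response time exceeds that of the policies by at most $o(1)$. By Theorem~\ref{thm:main} this needs no precise tuning: any step with $\delta\to0$ and $\varepsilon/\delta\to0$, respectively $k\delta\to\infty$, will do.

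The orders $\sqrt\gamma$ in Theorem~\ref{thm:main} and $k^{-1/2}$ in the comparison with full access cannot be improved in general.

\begin{prop}\label{prop:lower}
Let the speed-up be strictly sublinear, and put $c=2-s_2$, or $c=1$ if $d=1$. Let the system consist of disjoint pools of $k\ge4$ servers, each serving its own type of rate $k$. Then there is a plan with $B_0=0$ and $\gamma\le1/k$, but every profile of every policy has $P_b\ge c/(4\sqrt k)$.
\end{prop}

\begin{proof}
The plan gives one server to every job and has $x_{fv}=1$ on each edge.

Consider a pool that holds $k-Y$ jobs. Let $\mu$ be its total departure rate and $\nu\le k$ its acceptance intensity. Concavity gives $1\le s_i\le1+(1-c)(i-1)$ for $i\in[d]$, so
\[
k-Y\le\mu\le k-cY .
\]
Write $\langle\cdot\rangle$ for the expected average over time and pools, in the limit along a subsequence of the horizons that define the profile. Rate conservation gives $\langle k-\mu\rangle=kP_b$, and hence $\langle Y\rangle\le kP_b/c$.

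Let $L=\lfloor\sqrt k\rfloor$, so that $\sqrt k/2\le L\le k/2$, and let $g(l)=\min(l,L)$. The bounded function $\sum_{l=1}^Yg(l)$ has zero average drift, so
\[
0=\langle\mu g(Y+1)-\nu g(Y)\rangle
\ge\langle\mu\ind\{Y<L\}\rangle-L\langle k-\mu\rangle
\ge\frac k2\langle\ind\{Y<L\}\rangle-LkP_b .
\]
With Markov's inequality for $\{Y\ge L\}$, this gives $1\le2LP_b+kP_b/(cL)\le4\sqrt k\,P_b/c$.
\end{proof}

This system is balanced. With full access and one server per job, its blocking probability would tend to zero as the number of pools grows, by Erlang's formula.

\section{Linear Speed-Up}\label{sec:linear}

We now take $s_i=i$, as in~\cite{source}. Then $r=d$, so the staircase scheme does not depend on $\delta$ and gives every accepted job $d$ servers. The longest-idle greedy scheme has neither a parameter nor pauses. Let $\Delta=\max_f|N(f)|$.

\begin{lem}\label{lem:greedy}
Let $B$ be the profile of a plan with granularity $\gamma$, and put $e(h)=dh+d^2\gamma(1+1/h)$. For every $h>0$, every profile $A$ of the longest-idle greedy scheme satisfies
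\[
A_0\le B_0+e(h),\qquad 1-A_d\le d\big(B_0+e(h)\big)+\exp(d\Delta h)\,A_0 .
\]
In particular $A_0\le B_0+2d^{3/2}\sqrt\gamma+d^2\gamma$.
\end{lem}

\begin{proof}
Here $\Phi_d(A)=1-A_0$, so Corollary~\ref{cor:compare} with $j=d$ reads
\begin{equation}\label{eq:slack}
A_0(H)+\frac{\overline U}{d\Lambda H}\le B_0+e(h)+O(1/H).
\end{equation}
This gives the first bound, and taking the infimum over $h$ gives the last.

Fix $u>0$ and $a\in(0,h)$. If $N(f)$ has fewer than $d$ idle servers at time $u$, then $I_f(u+a,a)<d$. The event $\{I_f(u+a,a)=0\}$ belongs to $\mathcal G_u$ by Lemma~\ref{lem:structure}(ii). Departures that release a server of $N(f)$ have intensity at most $d\Delta$. So, given $\mathcal G_u$, none occurs in $[u,u+a]$ with probability at least $\exp(-d\Delta h)$. If $I_f(u+a,a)=0$ and no such departure occurs, then $N(f)$ is fully busy at time $u+a$. Therefore
\begin{multline*}
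\Prob\big(N(f)\text{ has fewer than }d\text{ idle servers at }u\big)\\
\le\Prob\big(1\le I_f(u+a,a)<d\big)+\exp(d\Delta h)\,\Prob\big(N(f)\text{ is fully busy at }u+a\big).
\end{multline*}
Multiply by $\lambda_f/(\Lambda H)$, sum over $f$, integrate over $u\in(0,H)$ and average over $a$. This yields
\[
1-A_d(H)\le\frac{\overline U}{\Lambda H}+\exp(d\Delta h)\,A_0(H)+O(1/H),
\]
and~\eqref{eq:slack} completes the proof.
\end{proof}

\begin{thm}\label{thm:heavy}
Fix $d$ and the linear speed-up. For any sequence of graphs and arrival rates with $\Lambda/n\to1$, the following are equivalent.
\begin{enumerate}[(i)]
\item Some sequence of policies has profiles with $P_b\to0$.
\item There are plans with $B_0\to0$ and $\gamma\to0$.
\item The longest-idle greedy scheme has $P_b\to0$.
\item The staircase scheme has $P_b\to0$, while giving $d$ servers to every accepted job.
\end{enumerate}
If the plans in (ii) can be chosen with $\Delta\gamma$ bounded, then the longest-idle greedy scheme also has $D\to1/d$.
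\end{thm}

\begin{proof}
Under (i), $\varepsilon(B)=n/\Lambda-1+B_0\to0$, so Lemma~\ref{lem:plan} gives (ii). Under (ii) we have $0<\gamma\le1$ eventually, since $\gamma=0$ forces $B_0=1$. Lemma~\ref{lem:greedy} then gives (iii), and Theorem~\ref{thm:main} with $\delta=\sqrt\gamma$ gives (iv). Each of (iii) and (iv) implies (i).

For the last claim take $h=L\gamma$ in Lemma~\ref{lem:greedy}, with $L$ fixed. Then $\exp(d\Delta h)$ stays bounded and $A_0\to0$, so $\limsup(1-A_d)\le d^3/L$. As $L$ is arbitrary, $A_d\to1$.
\end{proof}

In the sampling model of~\cite{source} it does not matter which idle servers of the sample a job takes. On a general graph it matters at first order. Let $k\ge d$, and take $2m$ disjoint pools $S_1,\dots,S_m,S'_1,\dots,S'_m$ of $k$ servers each. Put $S=S_1\cup\dots\cup S_m$. For each $l\in[m]$ there is a \emph{narrow} type with neighbourhood $S_l$ and a \emph{wide} type with neighbourhood $S\cup S'_l$. All types have rate $k$, so $\Lambda=n$.

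\begin{prop}\label{prop:random}
In this system the longest-idle greedy scheme has $P_b\le2d^{3/2}/\sqrt k+d^2/k$. The greedy scheme that picks its servers uniformly at random among the idle compatible ones has $P_b\ge\frac12\big(1-\sqrt{3dk/m}\big)$.
\end{prop}

\begin{proof}
Sending the narrow types to the pools $S_l$ and the wide types to the pools $S'_l$ gives a plan with $B_0=0$ and $\gamma\le1/k$. The first claim follows from Lemma~\ref{lem:greedy}.

Under random selection the system is a finite Markov chain that can reach the empty state from every state. We work under its unique stationary law. Let $I$ be the number of idle servers in $S$, and let $Q\le I$ be the number of pools $S_l$ that contain one. Servers of $S$ are released at total rate at most $dmk$. Narrow jobs are accepted at rate $kQ$. A wide job that finds $J\le k$ idle servers in its own pool takes each idle server of $S$ with probability $\min(1,d/(I+J))\ge d/(I+k)$. So the drift of $I$ is at most
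\[
dmk-mk\,\frac{dI}{I+k}-kQ=\frac{dmk^2}{I+k}-kQ .
\]
The squared jumps of $I$ accumulate at rate at most $2d^2mk$ through arrivals and at most $d^2mk$ through departures. Since $I^2$ has zero mean drift,
\[
2k\,\E[Q^2]\le2k\,\E[IQ]\le2dmk^2+3d^2mk\le6dmk^2 .
\]
A narrow job is thus accepted with probability $\E[Q]/m\le\sqrt{3dk/m}$, and half of all jobs are narrow.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We treated together the two directions left open in~\cite{source}, concave speed-ups and compatibility constraints. A threshold rule on idle times performs nearly as well as every fluid plan with small granularity and small blocking, on every graph. As a result it asymptotically matches every policy with vanishing blocking and idleness. For popular types, replicated servers or balanced graphs of growing degree, it matches every policy with vanishing blocking.

Several questions remain. Outside these three families, we have no general guarantee against policies that leave many servers idle. The proof uses exponential sizes in the compensation step and a common speed-up function in Lemma~\ref{lem:work}, and we do not know whether either assumption can be dropped. We have not optimized the dependence on $d$. Finally, we do not know whether the greedy scheme attains the maximum speed-up in Theorem~\ref{thm:heavy} without the bound on $\Delta\gamma$.

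\begin{thebibliography}{99}

\bibitem{source}
S.~Ghanbarian, A.~Mukhopadhyay, F.~M. Guillemin, and R.~R. Mazumdar.
On the performance of large loss systems with adaptive multiserver jobs.
arXiv preprint, 2023.

\bibitem{moldable}
S.~Ghanbarian, A.~Mukhopadhyay, R.~R. Mazumdar, and F.~M. Guillemin.
On optimal server allocation for moldable jobs with concave speed-up.
In \emph{Proceedings of ACM MobiHoc}, 2024.

\bibitem{berg}
B.~Berg, J.-P. Dorsman, and M.~Harchol-Balter.
Towards optimality in parallel scheduling.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1(2), 2017.

\bibitem{li}
Z.~Li, M.~Harchol-Balter, and B.~Berg.
Mean field optimal core allocation across malleable jobs.
arXiv:2602.01411, 2026.

\bibitem{topologies}
D.~Mukherjee, S.~C. Borst, and J.~S.~H. van Leeuwaarden.
Asymptotically optimal load balancing topologies.
arXiv:1707.05866, 2017.

\bibitem{weng}
W.~Weng, X.~Zhou, and R.~Srikant.
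Optimal load balancing in bipartite graphs.
arXiv:2008.08830, 2020.

\bibitem{strict}
D.~Rutten and D.~Mukherjee.
Load balancing under strict compatibility constraints.
arXiv:2008.07562, 2020.

\bibitem{spatial}
D.~Rutten and D.~Mukherjee.
Mean-field analysis for load balancing on spatial graphs.
arXiv:2301.03493, 2023.

\bibitem{skewed}
D.~Goldsztajn, S.~C. Borst, and J.~S.~H. van Leeuwaarden.
Server saturation in skewed networks.
arXiv:2404.06485, 2024.

\bibitem{adanweiss}
I.~Adan and G.~Weiss.
A loss system with skill-based servers under assign to longest idle server policy.
\emph{Probability in the Engineering and Informational Sciences}, 26(3), 2012.

\bibitem{comte}
C.~Comte.
Dynamic load balancing with tokens.
\emph{Computer Communications}, 144, 2019.

\bibitem{fcfs}
I.~Adan, A.~Bu\v{s}i\'c, J.~Mairesse, and G.~Weiss.
Reversibility and further properties of FCFS infinite bipartite matching.
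\emph{Mathematics of Operations Research}, 43(2), 2018.

\bibitem{kanoria}
Y.~Kanoria and P.~Qian.
Blind dynamic resource allocation in closed networks via mirror backpressure.
\emph{Management Science}, 70(8), 2024.

\bibitem{aouad}
A.~Aouad and \"O.~Sar{\i}ta\c{c}.
Dynamic stochastic matching under limited time.
\emph{Operations Research}, 70(4), 2022.

\bibitem{kessel}
K.~Kessel, A.~Shameli, A.~Saberi, and D.~Wajc.
The stationary prophet inequality problem.
In \emph{Proceedings of the ACM Conference on Economics and Computation}, 2022.

\bibitem{bremaud}
P.~Br\'emaud.
\emph{Point Processes and Queues: Martingale Dynamics}.
Springer, 1981.

\end{thebibliography}

\appendix

\section{The Compensation Formula}\label{app}

We use the following standard fact~\cite[Chapter II]{bremaud}. Let a point process with points $u_1<u_2<\cdots$ have intensity $q(u)$ with respect to a filtration. Then every nonnegative process $\psi$ that is predictable for this filtration satisfies
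\[
\E\sum_{l:\,0<u_l\le H}\psi(u_l)=\E\int_0^H\psi(u)\,q(u)\,du .
\]
For the arrivals of type $f$ we use the natural filtration of the system, in which $q=\lambda_f$. For the releases of a server $v$, the intensity is $s_i$ while $v$ belongs to a job on $i$ servers, and zero while $v$ is idle. This holds in the natural filtration, used in Lemma~\ref{lem:plan}, and in the filtration $(\mathcal G_u)$, used in Lemma~\ref{lem:edge}.

\end{document}
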